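\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opE}{\mathsf{E}}
\newcommand{\opT}{\mathsf{T}}

\title{Emulating Recurrent Equilibrium Networks by Dissipative Neural ODEs with Logarithmically Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NodeRENs are the continuous-time counterpart of Recurrent Equilibrium Networks (RENs). We ask whether a NodeREN can reproduce a given discrete-time REN, with input and output held between samples, without a clock and under the same incremental dissipativity constraint. We prove that this is possible for every REN with a strict quadratic certificate. For inputs of prescribed amplitude, $O(\log(1/\varepsilon))$ states give an $L_2$ error of at most $\varepsilon$ on every sampling interval. If the REN has memory, the supply rate is nondegenerate and the amplitude is large enough, this order is also necessary, whatever the number of neurons. For the unit delay, two states suffice when only contractivity is required, $\Theta(\log(1/\varepsilon))$ states are needed under any fixed certified gain $\gamma>1$, and linear time-invariant models need $\Omega(\varepsilon^{-2})$ states.
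\end{abstract}

\section{Introduction}

Learned dynamical models are often placed in feedback with physical systems, where a gain bound or a passivity property keeps the loop stable. Recurrent Equilibrium Networks (RENs)~\cite{revay} provide such properties in discrete time, in the form of incremental Integral Quadratic Constraints (IQCs). Martinelli, Galimberti, Manchester, Furieri and Ferrari-Trecate~\cite{noderen} carried the architecture over to continuous time. They call the resulting models NodeRENs and present them as a generalization of RENs.

The two classes share their equations, but this does not show that one can reproduce the behavior of the other. The classical way of simulating a recursion by an ODE uses a periodic clock~\cite{branicky}. A NodeREN with an IQC certificate has no free-running clock, because it is time-invariant and settles under every constant input. It must take its timing from the input, and the IQC limits the incremental energy available for this purpose.

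Known approximation results do not cover this problem. Networks with a Lipschitz certificate approximate all static nonexpansive maps on compact sets~\cite{goujon,murari}. Contracting continuous-time recurrent networks approximate all fading-memory filters on compact sets of continuous inputs~\cite{alvarez}, but no IQC is prescribed there. One could also replace each delay in the REN by a rational filter. However, rational approximations of delays converge slowly~\cite{glover}, and the number of states then grows polynomially with the accuracy. We are not aware of earlier work on the number of states that a nonlinear model needs for this task under a prescribed IQC.

\subsection{Contributions}

We show that every strictly certified REN can be emulated on bounded inputs, for all time and within any error $\varepsilon$, by a NodeREN with the same IQC, one hidden layer and $O(\log(1/\varepsilon))$ states. We prove a matching lower bound for every such REN with memory, provided that the supply rate is nondegenerate and the input amplitude is large enough. Gain bounds and the usual forms of passivity are nondegenerate. For the unit delay, we further show that the logarithm is due to the IQC, and that NodeRENs need exponentially fewer states than linear models although the target is linear.

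Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} gives the two bounds, Section~\ref{sec:delay} treats the unit delay, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection{Notation}

The symbol $|\cdot|$ denotes the Euclidean norm and its induced matrix norm, $|x|_P^2=x^\top Px$, and $\otimes$ is the Kronecker product. When two points are compared, a prime marks quantities evaluated at the second, and $\Delta x=x-x'$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Problem Formulation}\label{sec:problem}

For $y\in\R^p$ and $u\in\R^m$, write $\zeta=(y,u)$ and fix a supply rate
\[
s(\zeta)=\zeta^\top\Pi\zeta,\qquad \Pi=\begin{bmatrix}Q&S^\top\\ S&R\end{bmatrix}=\Pi^\top,\qquad Q\preceq0 .
\]
We call it \emph{nondegenerate} if $\Pi$ is invertible. This is the case for the gain supply rate $\gamma|u|^2-|y|^2/\gamma$ and for the three passivity supply rates in \cite[Table~I]{noderen}.

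The model to be emulated is
\begin{equation}\label{eq:ren}
x_{k+1}=F(x_k,u_k),\qquad y_k=G(x_k,u_k),\qquad x_k\in\R^n .
\end{equation}

\begin{assumption}\label{as:ren}
The maps $F$ and $G$ are globally Lipschitz, and there are $P_d\succ0$ and $c_0>0$ such that, for all $(x,u)$ and $(x',u')$,
\[
|\Delta F|_{P_d}^2-|\Delta x|_{P_d}^2+c_0\bigl(|\Delta x|^2+|\Delta u|^2\bigr)\le s(\Delta G,\Delta u).
\]
\end{assumption}

Every REN that satisfies the strict matrix inequality for robustness in \cite[Theorem~1]{revay} meets this assumption, whether its layer is acyclic or implicit. Since $Q\preceq0$, the maps $F(\cdot,u)$ are uniform contractions for $|\cdot|_{P_d}$. We always start \eqref{eq:ren} \emph{at rest}, that is, at the fixed point $x_0$ of $F(\cdot,0)$. The model \emph{has memory} if no function $\varphi$ satisfies $y_k=\varphi(u_k)$ along all trajectories from rest.

A NodeREN with $N$ states and $q$ neurons is a system
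\begin{equation}\label{eq:node}
\begin{bmatrix}\dot\xi\\ v\\ y\end{bmatrix}
=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}
\begin{bmatrix}\xi\\ w\\ u\end{bmatrix}+\tilde b,\qquad w=\sigma(v),
\end{equation}
where $\xi\in\R^N$ and $v,w\in\R^q$. The matrix $D_{11}$ is strictly lower triangular, and $\sigma$ acts entrywise with slope in $[0,1]$.

\begin{definition}
Regard $\Delta\xi,\Delta w,\Delta u$ as free variables, and let $\Delta\dot\xi,\Delta v,\Delta y$ be their image under the matrix in \eqref{eq:node}. The system is an \emph{IQC-NodeREN} for $s$ if there are $P\succ0$ and a diagonal $\Lambda\succ0$ for which the quadratic form
\begin{equation}\label{eq:lmi}
s(\Delta y,\Delta u)-2\Delta\xi^\top P\Delta\dot\xi-2\Delta w^\top\Lambda(\Delta v-\Delta w)
\end{equation}
is positive definite. It is a \emph{C-NodeREN} if this holds with $s=0$ and $\Delta u=0$.
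\end{definition}

These are the matrix inequalities of Theorems~2 and~1 of~\cite{noderen}, respectively. Both imply contractivity. For any two trajectories of an IQC-NodeREN,
\begin{equation}\label{eq:diss}
\tfrac{d}{dt}|\Delta\xi|_P^2\le s(\Delta y,\Delta u).
\end{equation}

We take the sampling period to be one, since a change of time scale only rescales $P$. Fix an amplitude $\rho>0$, and call an input sequence \emph{admissible} if $|u_k|\le\rho$ for all $k$.

\begin{definition}
A continuous-time system \emph{$\varepsilon$-emulates} \eqref{eq:ren} if it has an initial state such that, for every admissible sequence, its response to the held input $u(t)=u_{\lfloor t\rfloor}$ satisfies
\begin{equation}\label{eq:emul}
\int_k^{k+1}|y(t)-y_k|^2\,dt\le\varepsilon^2\qquad\text{for all }k=0,1,2,\dots
\end{equation}
\end{definition}

We ask whether an IQC-NodeREN for the same supply rate $s$ can $\varepsilon$-emulate \eqref{eq:ren}, and how many states it needs. Accuracy is required only on held admissible inputs, whereas \eqref{eq:diss} must hold for all inputs and initial states.

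\section{Emulation of RENs by NodeRENs}\label{sec:main}

\subsection{Constructing the NodeREN}

The held signals satisfy $x(t+1)=F(x(t),u(t))$, so \eqref{eq:ren} can be viewed as a static map in feedback with a lossless delay line. At time $k+\theta$, a fraction $\theta$ of the line contains $b=x_{k+1}$ and the rest contains $a=x_k$. The content of the line and, formally, its velocity are
\begin{equation}\label{eq:zf}
z=b\otimes\bigl(\beta(\theta)-\beta(0)\bigr)+a\otimes\bigl(\beta(1)-\beta(\theta)\bigr),\qquad f=(b-a)\otimes\dot\beta(\theta),
\end{equation}
where $\beta(\theta)\in L_2[0,1]$ is the indicator function of $[0,\theta]$. Any two such motions obey $\frac{d}{dt}|\Delta z|^2=|\Delta b|^2-|\Delta a|^2$, even if their phases $\theta$ and $\theta'$ differ. Different phases must be compared because the NodeREN has no clock.

This curve $\beta$ is the Wiener helix, with $|\Delta\beta|^2=|\Delta\theta|$. Its finite-dimensional approximations were studied by Kahane~\cite{kahane}, Assouad~\cite{assouad} and Talagrand~\cite{talagrand}, and we borrow from that literature the superposition of rotations at geometrically spaced frequencies. Those works control distances. Here we must control their rate of change.

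\begin{lemma}\label{lem:curve}
For every $\delta>0$ there are $\lambda,C_\delta>0$ with the following property. For every $\tau\in(0,\frac14]$ there is a smooth curve $\beta:[0,1]\to\R^{N_0}$, with $N_0\le C_\delta\log(1/\tau)$, such that:
\begin{enumerate}
\item On $[0,1]$, $|\Delta\beta|^2\le C_\delta|\Delta\theta|$, $|\dot\beta|^2\le C_\delta\tau^{-1}$ and $|\ddot\beta|^2\le C_\delta\tau^{-3}$.
\item For all $a,b,a',b'\in\R^n$ and $\theta,\theta'\in[\tau,1-\tau]$, the vectors \eqref{eq:zf} satisfy
\begin{equation}\label{eq:curve}
2\Delta z^\top\Delta f+3\lambda|\Delta z|^2+\lambda\tau^3|\Delta f|^2\le(1+\delta)|\Delta b|^2-(1-\delta)|\Delta a|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:curve}. To turn these motions into approximate trajectories of a NodeREN, we need a condition on the activation that holds for ReLU, $\tanh$ and the logistic function.

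\begin{assumption}\label{as:sigma}
The function $\sigma$ is nonconstant and bounded below.
\end{assumption}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:ren} and~\ref{as:sigma} hold, and let $\rho>0$. There is a constant $C$, depending only on \eqref{eq:ren}, $s$ and $\rho$, such that for every $\varepsilon\in(0,\frac12]$ the model \eqref{eq:ren} is $\varepsilon$-emulated by an IQC-NodeREN for $s$ with
\[
D_{11}=0,\qquad N\le C\log(1/\varepsilon),\qquad q\le C\varepsilon^{-12(n+m+1)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its hidden layer uses affine functions of the kind that underlie the explicit Kirszbraun extension of~\cite{azagra} and the static constructions of~\cite{goujon,murari}. Fast states take the place of the depth used in those constructions.

\begin{remark}
Theorem~\ref{th:upper} is about state dimension. The system it produces is stiff, and the exponent in the bound on $q$ is not optimized. We verify the matrix inequality that defines IQC-NodeRENs, and make no claim about the range of the particular parametrization in \cite[Theorem~4]{noderen}.
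\end{remark}

\subsection{A Matching Lower Bound}

Compare a trajectory with its own shift by a small time $r$. If the model releases incremental energy at some sampling instant, then \eqref{eq:diss} forces the two states to be about $\sqrt r$ apart beforehand. This alone does not force the dimension to grow, because curves with $|\Delta\beta|^2\asymp|\Delta\theta|$ exist in a fixed dimension~\cite{assouad}. However, \eqref{eq:diss} also limits how much this distance can fluctuate in time, and the two facts together require many states.

\begin{lemma}\label{lem:dim}
Let $\xi:[0,1]\to\R^N$ be continuous, $M\ge1$ and $r_0>0$. For $t,r\in[0,\frac12]$, put $K(t,r)=|\xi(t+r)-\xi(t)|^2$. Suppose that:
\begin{enumerate}
\item $K(t,r)\ge r$ whenever $r\ge r_0$.
\item For every $r$, both the supremum and the total variation of $K(\cdot,r)$ on $[0,\frac12]$ are at most $M\max\{r,r_0\}$.
\end{enumerate}
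Then
\[
N\ge\frac12\left\lfloor\frac{\log\bigl(1/(4Mr_0)\bigr)}{4\log(9M)}\right\rfloor .
\]
\end{lemma}

\begin{theorem}\label{th:lower}
Under Assumption~\ref{as:ren}, the following statements hold.
\begin{enumerate}
\item Suppose that some admissible input and some $k\ge1$ give
\begin{equation}\label{eq:release}
s(y_k-y_{k-1},\,u_k-u_{k-1})<0 .
\end{equation}
Then there are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every IQC-NodeREN for $s$ that $\varepsilon$-emulates \eqref{eq:ren} has $N\ge c\log(1/\varepsilon)$. The constants do not depend on $q$, $D_{11}$ or $\sigma$.
\item If $s$ is nondegenerate and \eqref{eq:ren} has memory, then the hypothesis of point~1 holds for all sufficiently large $\rho$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:dim} and~\ref{app:lower}. Under the hypotheses of Theorems~\ref{th:upper} and~\ref{th:lower}, the least number of states is therefore $\Theta(\log(1/\varepsilon))$.

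\begin{remark}
The lower bound uses only time invariance, contractivity, Lipschitz dynamics and output, and \eqref{eq:diss}. It thus applies to any other architecture with these properties. It does rely on matching the held output over whole intervals, and we do not claim it when only samples of $y(t)$ are compared.
\end{remark}

\section{Case Study: The Unit Delay}\label{sec:delay}

Consider the scalar model $x_{k+1}=u_k$, $y_k=x_k$, with $\rho=1$. For every $\gamma>1$, it satisfies Assumption~\ref{as:ren} with $P_d=1$ and the supply rate of gain $\gamma$.

\begin{theorem}\label{th:delay}
Let Assumption~\ref{as:sigma} hold and let $\varepsilon\in(0,\frac12]$.
\begin{enumerate}
\item Some C-NodeREN with $N=2$ $\varepsilon$-emulates the unit delay.
\item For every $\gamma>1$, some IQC-NodeREN of gain $\gamma$ does so with $N\le C_\gamma\log(1/\varepsilon)$. Every IQC-NodeREN of gain $\gamma$ that does so has
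\[
N\ge\frac12\left\lfloor\frac{\log\bigl(1/(16\gamma\varepsilon)\bigr)}{4\log(6\gamma)}\right\rfloor .
\]
\item Every linear or affine time-invariant system that does so has $N\ge\dfrac1{2\pi^2\varepsilon^2}-\dfrac32$, whatever its gain.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:delay}, and Table~\ref{tab} summarizes the result. Point~3 is a standard Hankel operator argument in the spirit of~\cite{glover}, included for comparison. Point~2 also shows that, with a fixed number of states, the certified gain must grow at least like a power of $1/\varepsilon$.

\begin{table}[ht]
\centering
\caption{States needed to $\varepsilon$-emulate the unit delay.}\label{tab}
\begin{tabular}{ll}
\toprule
Model class & Number of states\\
\midrule
C-NodeREN & at most $2$\\
IQC-NodeREN with fixed gain $\gamma>1$ & $\Theta(\log(1/\varepsilon))$\\
Linear time-invariant, any gain & $\Omega(\varepsilon^{-2})$\\
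\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

On bounded held inputs, NodeRENs reproduce every strictly certified REN to any accuracy, with the same IQC and without a clock. The state dimension grows only logarithmically with the accuracy, and this order is optimal whenever the REN releases incremental energy in the sense of \eqref{eq:release}.

The sharp dependence on the margin in Assumption~\ref{as:ren} remains open. So does the least number of neurons compatible with a logarithmic number of states.

\appendices

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

Both sides of \eqref{eq:curve} are sums over the $n$ coordinates, so we take $n=1$. In this proof, $C$, $c$ and the constants in $O(\cdot)$ are absolute. We use a small parameter $\eta\in(0,\frac14]$, chosen at the end as a function of $\delta$ alone, and we set
\[
L=\eta^{-2},\qquad h=\eta^5,\qquad \Omega=e^{h\mathbb Z}\cap[\eta,\,2L/\tau].
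\]
Unmarked sums run over $\omega\in\Omega$. A dot denotes $\partial_\theta$, or the derivative of a function of one variable.

\emph{Step 1: the curve.}
Let $\psi(r)=1/(1+r^2)$ and $\mathbf e(\phi)=(\cos\phi,\sin\phi)$. Fix a smooth function $\alpha$ that equals $0$ on $[0,1]$ and $\pi/2$ on $[2,\infty)$. For $\omega>0$, define
\[
g=1+\eta\bigl[\psi(\omega\theta)-\psi(\omega(1-\theta))-\theta(1-\psi(\omega))\bigr],\qquad
\alpha_1=\alpha\Bigl(\frac{\omega\theta}{L}\Bigr),\qquad
\alpha_2=\alpha\Bigl(\frac{\omega(1-\theta)}{L}\Bigr).
\]
Then $\frac12\le g\le2$, and
\begin{equation}\label{eq:gdot}
-\frac{\dot g}{\eta\omega}=|\dot\psi(\omega\theta)|+|\dot\psi(\omega(1-\theta))|+\frac{\omega}{1+\omega^2}.
\end{equation}
Let $\beta=(\beta_\omega)_{\omega\in\Omega}$, where
\[
\beta_\omega(\theta)=\sqrt{\frac{h}{\pi\omega}}\;g\;\mathbf e(\omega\theta)\otimes\mathbf e(\alpha_1)\otimes\mathbf e(\alpha_2)\in\R^8 .
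\]
The dimension is $N_0\le8+8h^{-1}\log(2L/(\eta\tau))$, and
\begin{equation}\label{eq:K}
K(\theta,\theta'):=|\Delta\beta|^2=\frac h\pi\sum\frac{g^2+g'^2-2gg'\Gamma}{\omega},\qquad
\Gamma=\cos(\omega\Delta\theta)\cos(\Delta\alpha_1)\cos(\Delta\alpha_2).
\end{equation}
Put $\ell(r)=\min\{r,1/r\}$. Summing two geometric series gives $h\sum_{\omega\in e^{h\mathbb Z}}\ell(\omega r)\le C$ for all $r>0$. We have $|\partial_\theta^i\beta_\omega|^2\le Ch\omega^{2i-1}$ for $i=0,1,2$, and hence $|\Delta\beta_\omega|^2\le Ch|\Delta\theta|\,\ell(\omega|\Delta\theta|)$. Summation yields $K\le C|\Delta\theta|$, $|\dot\beta|^2\le CL/\tau$ and $|\ddot\beta|^2\le C(L/\tau)^3$. This proves point~1.

\emph{Step 2: two classes of functions.}
Consider the commuting operators $\opE=\omega\partial_\omega$ and $\opT=\theta(1-\theta)\partial_\theta$. For a function $\varphi(\omega,\theta)$, define the pointwise quantity
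\[
[\varphi]=|\varphi|+|\opE\varphi|+|\opT\varphi|+|\opE^2\varphi|+|\opE\opT\varphi| .
\]
Call $\varphi$ \emph{regular} if $[\varphi]\le C$, and \emph{summable} if $[\varphi]\le CW$, where
\[
W=\ell(\omega)+\ell(\omega\theta)+\ell(\omega(1-\theta))+\ell(\omega\theta/L)+\ell(\omega(1-\theta)/L).
\]
Note that $W\le5\min\{1,\omega\}$, $h\sum W\le C$ and $\int_0^\infty W\,d\omega/\omega\le C$. Products, sines and cosines of regular functions are regular. The product of a regular and a summable function is summable.

Let $r$ be a constant multiple of $\omega\theta$ or of $\omega(1-\theta)$. On functions of $r$, the operator $\opE$ acts as $r\partial_r$, and $\opT$ acts as $(1-\theta)r\partial_r$ or $-\theta r\partial_r$, respectively. It follows that
\begin{equation}\label{eq:classes}
\frac{g-1}{\eta},\ \alpha_1,\ \alpha_2\ \text{ are regular},\qquad
\frac{\dot g}{\eta\omega},\ \frac{L\dot\alpha_1}{\omega},\ \frac{L\dot\alpha_2}{\omega}\ \text{ are summable}.
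\end{equation}

From now on $\theta,\theta'\in[\tau,1-\tau]$. Let
\[
\varrho=\min\Bigl\{1,\ \Bigl|\log\frac{\theta}{1-\theta}-\log\frac{\theta'}{1-\theta'}\Bigr|\Bigr\}\ \ge\ |\Delta\theta| .
\]
The operator $\opT$ is differentiation with respect to $\log\frac\theta{1-\theta}$. Hence $|\Delta\varphi|\le C\varrho$ for regular $\varphi$, and $h\sum|\Delta\varphi|\le C\varrho$ for summable $\varphi$.

\emph{Step 3: distances decrease.}
Let $\mathcal D=-(\partial_\theta+\partial_{\theta'})K$. We show that, for small $\eta$,
\begin{equation}\label{eq:D}
c\eta(\varrho^2+K)\le\mathcal D\le C\eta .
\end{equation}
Differentiating \eqref{eq:K} and using $\dot g<0$ gives $\mathcal D=\mathcal D_0+\mathcal D_1$, with
\[
\mathcal D_0=\frac{2h}\pi\sum\frac{|\dot g|g'+g|\dot g'|}{\omega}(1-\Gamma),\qquad
\mathcal D_1=\frac{2h}\pi\sum\frac{gg'(\partial_\theta+\partial_{\theta'})\Gamma-\Delta g\,\Delta\dot g}{\omega}.
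\]
The factor $\cos(\omega\Delta\theta)$ is annihilated by $\partial_\theta+\partial_{\theta'}$, so
\[
|(\partial_\theta+\partial_{\theta'})\Gamma|\le|\Delta\alpha_1||\Delta\dot\alpha_1|+|\Delta\alpha_2||\Delta\dot\alpha_2| .
\]
Step~2 now gives $|\mathcal D_1|\le C(L^{-1}+\eta^2)\varrho^2\le C\eta^2\varrho^2$ and $\mathcal D_0\le C\eta$. All terms of $\mathcal D_0$ are nonnegative.

We claim that $\mathcal D_0\ge c\eta\varrho^2$. Assume $\theta<\theta'$. Then
\[
\varrho\le\frac{\theta'-\theta}{\theta}+\frac{\theta'-\theta}{1-\theta'} .
\]
Suppose first that $\vartheta:=(\theta'-\theta)/\theta\ge\varrho/2$. Keep only the frequencies in $e^{h\mathbb Z}$ with $r=\omega\theta\in[1,2]$. They all lie in $\Omega$, there are at least $c/h$ of them, and each has $|\dot g|/\omega\ge c\eta$ by \eqref{eq:gdot}. It suffices to show that $h\sum(1-\Gamma)\ge c\min\{1,\vartheta^2\}$ over these frequencies. We always have $1-\Gamma\ge1-|\cos(r\vartheta)|\ge\frac12\sin^2(r\vartheta)$. There are three ranges.
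\begin{itemize}
\item If $\vartheta\le1$, then $\sin^2(r\vartheta)\ge c\vartheta^2$.
\item If $1<\vartheta<2L$, then the Riemann sum $h\sum\sin^2(r\vartheta)$ is within $ChL=C\eta^3$ of $\int_1^2\sin^2(r\vartheta)\,dr/r$. This integral is at least $\frac14\bigl(1-\cos(3\vartheta)\sin\vartheta/\vartheta\bigr)\ge\frac14(1-\sin1)$.
\item If $\vartheta\ge2L$, then $\alpha_1=0$ and $\alpha_1'=\pi/2$, so $\Gamma=0$.
\end{itemize}
In the remaining case $(\theta'-\theta)/(1-\theta')\ge\varrho/2$, the same argument applies with $r=\omega(1-\theta')$, $\dot g'$ and $\alpha_2$. This proves the claim. In particular, $\mathcal D\ge\mathcal D_0/2$ for small $\eta$.

Finally, the frequencies $\omega<1$ contribute at most $C|\Delta\theta|^2\le C\varrho^2$ to $K$. For $\omega\ge1$, write the numerator in \eqref{eq:K} as $(\Delta g)^2+2gg'(1-\Gamma)$, and note that $1/\omega\le2|\dot g|/(\eta\omega)$ by \eqref{eq:gdot}. This gives $K\le C\varrho^2+C\mathcal D_0/\eta$, and \eqref{eq:D} follows.

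\emph{Step 4: distances to the endpoints.}
Let $\mathcal A(\theta)=\partial_\theta K(\theta,0)$ and $\mathcal B(\theta)=-\partial_\theta K(\theta,1)$. We show that
\begin{equation}\label{eq:AB}
|\mathcal A-1|+|\opT\mathcal A|+|\mathcal B-1|+|\opT\mathcal B|\le C\eta\qquad\text{on }[\tau,1-\tau].
\end{equation}
The substitution $\theta\mapsto1-\theta$ exchanges $\alpha_1$ and $\alpha_2$ and preserves \eqref{eq:classes}, which is all we use about $g$. It is therefore enough to treat $\mathcal A$. Put
\[
U=g(\omega,\theta)\,g(\omega,0)\cos(\alpha_1)\cos\bigl(\alpha_2-\alpha(\omega/L)\bigr),\qquad V=\dot U/\omega,\qquad r=\omega\theta .
\]
Then $U$ is regular, $V/\eta$ is summable, and both vanish for $r\ge2L$. By \eqref{eq:K},
\[
\mathcal A=\frac{2h}\pi\sum\frac{g\dot g}\omega+\frac{2h}\pi\sum\Phi,\qquad \Phi=U\sin r-V\cos r .
\]
The first term and its image under $\opT$ are $O(\eta)$ by \eqref{eq:classes}.

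Next, we replace $h\sum\Phi$ and $h\sum\opT\Phi$ by integrals. Extending these sums to all of $e^{h\mathbb Z}$ changes them by $O(\eta)$, because the terms with $\omega>2L/\tau$ vanish and $|\Phi|+|\opT\Phi|\le C\omega$ for $\omega<\eta$. A Riemann sum of mesh $h$ in $\log\omega$ differs from its integral by at most $h$ times the total variation of the integrand. Since $|\opE\Phi|+|\opE\opT\Phi|\le C(W+r+r^2)$ for $r\le2L$, this error is at most $ChL^2=C\eta$. With $I(\theta)=\int_0^\infty\Phi\,d\omega/\omega$, we obtain
\[
\mathcal A=\tfrac2\pi I+O(\eta),\qquad \opT\mathcal A=\tfrac2\pi\opT I+O(\eta).
\]
Change variables to $\omega=r/\theta$ before differentiating, and use $\int_0^\infty\sin r\,dr/r=\pi/2$. With $\tilde\opT=\opT-(1-\theta)\opE$, this gives
\begin{equation}\label{eq:I}
I-\frac\pi2=\int_0^\infty\bigl((U-1)\sin r-V\cos r\bigr)\frac{dr}r,\qquad
\opT I=\int_0^\infty\bigl((\tilde\opT U)\sin r-(\tilde\opT V)\cos r\bigr)\frac{dr}r .
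\end{equation}

We claim that $[U-1]\le C(\eta+\min\{1,r/L\})$. It suffices to check this for each of the four factors of $U$. The first two are covered by \eqref{eq:classes}. The third is regular and equals one for $r\le L$. For the fourth, the functions $\alpha^{[i]}(x)=(x\partial_x)^i\alpha(x)$ are Lipschitz and vanish at $0$. Hence
\[
\opE^i\bigl(\alpha_2-\alpha(\omega/L)\bigr)=\alpha^{[i]}\Bigl(\frac{\omega(1-\theta)}L\Bigr)-\alpha^{[i]}\Bigl(\frac\omega L\Bigr)
\quad\text{and}\quad
\opE^i\opT\alpha_2=-\theta\,\alpha^{[i+1]}\Bigl(\frac{\omega(1-\theta)}L\Bigr)
\]
are $O(\min\{1,r/L\})$ for $i\le2$. This proves the claim.

Consequently, each $\varphi\in\{U-1,\tilde\opT U,V,\tilde\opT V\}$ satisfies $|\varphi|+|r\partial_r\varphi|\le C(\eta+\min\{1,r/L\})$ at fixed $\theta$. On $(0,1)$, the sine terms in \eqref{eq:I} contribute $O(\eta)$. So do the cosine terms, because $V/\eta$ is summable. On $(1,\infty)$, integration by parts bounds each term by
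\[
|\varphi|_{r=1}+\int_1^\infty\frac{|\varphi|+|r\partial_r\varphi|}{r^2}\,dr\le C\Bigl(\eta+\frac{1+\log L}L\Bigr)\le C\eta .
\]
This proves \eqref{eq:AB}.

\emph{Step 5: conclusion.}
Let $j=b-a$ and $E^2=(\Delta a)^2+(\Delta b)^2$. Then
\[
\Delta z=j\beta(\theta)-j'\beta(\theta')-\Delta b\,\beta(0)+\Delta a\,\beta(1).
\]
The four coefficients sum to zero, so $|\Delta z|^2$ can be expressed through squared distances:
\[
|\Delta z|^2=jj'K(\theta,\theta')+\Delta b\,\Delta\bigl(jK(\theta,0)\bigr)-\Delta a\,\Delta\bigl(jK(\theta,1)\bigr)+\Delta a\,\Delta b\,K(0,1).
\]
Applying $\partial_\theta+\partial_{\theta'}$ gives
\[
2\Delta z^\top\Delta f=(\Delta b)^2-(\Delta a)^2-jj'\mathcal D+\Delta b\,\Delta\bigl(j(\mathcal A-1)\bigr)+\Delta a\,\Delta\bigl(j(\mathcal B-1)\bigr).
\]
By \eqref{eq:AB}, the last two terms sum to at most $C\eta E(E+|j'|\varrho)$. By \eqref{eq:D} and Young's inequality, this is at most $C\eta E^2+\frac14j'^2\mathcal D$. Also $jj'\ge\frac12j'^2-\frac12(\Delta j)^2$, so $-jj'\mathcal D\le-\frac12j'^2\mathcal D+C\eta E^2$. Using \eqref{eq:D} once more,
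\[
2\Delta z^\top\Delta f+c\eta\bigl(E^2+j'^2\varrho^2+j'^2K\bigr)\le(\Delta b)^2-(\Delta a)^2+C\eta E^2 .
\]
Fix $\eta$ so small that Step~3 applies and $C\eta\le\delta$. The bounds of Step~1 give $|\Delta z|^2\le C(E^2+j'^2K)$ and $\tau^3|\Delta f|^2\le CL^3(E^2+j'^2\varrho^2)$. Hence \eqref{eq:curve} holds with $\lambda=c\eta L^{-3}$, which does not depend on $\tau$. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Here $C$ and $c$ may depend on \eqref{eq:ren}, $s$ and $\rho$. They do not depend on the parameter $\tau\in(0,\frac14]$, which is chosen at the end.

\emph{Step 1: the set of motions.}
Choose coordinates in which $P_d=I$. Write $a=x$, $b=F(x,u)$ and $\zeta=(G(x,u),u)$. By Assumption~\ref{as:ren}, there is $\delta>0$ such that
\begin{equation}\label{eq:margin}
(1+\delta)|\Delta b|^2-(1-\delta)|\Delta a|^2+\delta|\Delta\zeta|^2\le s_1(\Delta\zeta),
\end{equation}
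where $s_1(\zeta)=\zeta^\top\Pi_1\zeta$ and $\Pi_1=\Pi-\delta I$. Let $D$ be the Jacobian of the Lipschitz map $G(x_0,\cdot)$ at a point of differentiability. Taking $\Delta a=0$ in \eqref{eq:margin} and passing to the limit gives
\begin{equation}\label{eq:feed}
s_1(De,e)\ge\delta|e|^2\qquad\text{for all }e\in\R^m .
\end{equation}

Since $F$ is Lipschitz and uniformly contracting in $x$, some closed ball $\mathcal X$ contains every state reached under admissible inputs. Take $\lambda$ and $\beta$ from Lemma~\ref{lem:curve}. Let $d(x,u,\theta)=(z,f,\zeta)$, with $z$ and $f$ as in \eqref{eq:zf}. Let $\mathcal K$ be the set of these vectors for $x\in\mathcal X$, $|u|\le\rho$ and $\theta\in[\tau,1-\tau]$. The map $d(\cdot)$ is bounded by $C\tau^{-1/2}$ on this parameter set and has Lipschitz constant at most $C\tau^{-3/2}$.

Define a symmetric matrix $H$ by
\[
d^\top Hd=s_1(\zeta)-2z^\top f-2\lambda|z|^2 .
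\]
Then $|H|\le C$. Combining \eqref{eq:curve} and \eqref{eq:margin} gives
\begin{equation}\label{eq:H}
\Delta d^\top H\Delta d\ge\mu|\Delta d|^2\quad\text{for }d,d'\in\mathcal K,\qquad \mu=\min\{\delta,\lambda\}\tau^3 .
\end{equation}

\emph{Step 2: the hidden layer.}
Choose $d_1,\dots,d_q\in\mathcal K$ such that every point of $\mathcal K$ is within $\tau^3\sqrt{\mu/(2|H|)}$ of one of them. A net of mesh $c\tau^6$ in $(x,u,\theta)$ suffices, so $q\le C\tau^{-6(n+m+1)}$. Define the affine functions
\[
l_i(d)=d_i^\top Hd-\tfrac12d_i^\top Hd_i=\tfrac12d^\top Hd-\tfrac12(d-d_i)^\top H(d-d_i),
\]
and let $l_*=\max_il_i$. For $d\in\mathcal K$, the choice of the net gives $l_*(d)\ge\frac12d^\top Hd-\frac14\mu\tau^6$. Together with \eqref{eq:H}, this yields
\begin{equation}\label{eq:gap}
l_i(d)\le l_*(d)-\tfrac14\mu\tau^6\qquad\text{whenever }d\in\mathcal K\text{ and }|d-d_i|\ge\tau^3 .
\end{equation}

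By Assumption~\ref{as:sigma}, there are $c_\sigma>0$ and $v_0\in\R$ such that $\tilde\sigma=c_\sigma(\sigma-\inf\sigma)$ satisfies $\tilde\sigma(v_0)=1$. This function is continuous and nondecreasing, and tends to $0$ at $-\infty$. For a gain $\kappa>0$ and a scalar $\chi$, set
\begin{equation}\label{eq:layer}
v_i=\kappa\bigl(l_i(d)-\chi\bigr),\qquad w_i=\sigma(v_i),\qquad \pi_i=c_\sigma(w_i-\inf\sigma)\ge0 .
\end{equation}
Let $\bar\chi(d)$ be the largest $\chi$ for which $\sum_i\pi_i\ge1$. At this value, $\sum_i\pi_i=1$. If $v_*$ is such that $q\tilde\sigma(-v_*)<1$, then
\[
l_*(d)-v_0/\kappa\le\bar\chi(d)\le l_*(d)+v_*/\kappa .
\]
Monotonicity of $\tilde\sigma$ also gives $|\Delta\bar\chi|\le\max_i|\Delta l_i|\le C\tau^{-1/2}|\Delta d|$, for every $\kappa$.

At $\chi=\bar\chi(d)$, the indices in \eqref{eq:gap} have $\pi_i\le\tilde\sigma(v_0-\kappa\mu\tau^6/4)$, which tends to $0$ as $\kappa\to\infty$. We can therefore fix $\kappa$ so large that, for all $d\in\mathcal K$ and $\chi=\bar\chi(d)$,
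\begin{equation}\label{eq:attend}
\sum_i\pi_i=1,\qquad \Bigl|d-\sum_i\pi_id_i\Bigr|\le2\tau^3,\qquad |\bar\chi(d)|\le C\tau^{-1}.
\end{equation}

\emph{Step 3: the NodeREN and its certificate.}
The state is $\xi=(d,\chi)$, where $d=(z,f,\hat\zeta)$ and $\hat\zeta=(\hat y,\hat u)$ are now free variables. Thus $N=2nN_0+p+m+1$. Let $P$ be diagonal, with entries $1$ on $z$ and $\tau^5$ on all other components. With the layer \eqref{eq:layer} and $e=u-\hat u$, define
\begin{equation}\label{eq:model}
2P(\dot\xi+\lambda\xi)=
\begin{bmatrix}
H\bigl(d-\sum_i\pi_id_i\bigr)+2\bigl(f+\lambda z,\ 0,\ \Pi_1(De,e)\bigr)\\[3pt]
\sum_i\pi_i-1
\end{bmatrix},\qquad y=\hat y+De .
\end{equation}
This system has the form \eqref{eq:node} with $D_{11}=0$. Its external signals are $\zeta=(y,u)=\hat\zeta+(De,e)$.

For arbitrary increments $\Delta\xi,\Delta w,\Delta u$, we have
\[
\Delta d^\top H\Delta d+2\Delta z^\top(\Delta f+\lambda\Delta z)=s_1(\Delta\hat\zeta),\qquad
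\sum_i\Delta\pi_i\bigl(d_i^\top H\Delta d-\Delta\chi\bigr)=\frac{c_\sigma}\kappa\Delta w^\top\Delta v .
\]
Multiply the increment of \eqref{eq:model} by $\Delta\xi^\top$ and complete the square in $s_1$. The result is
\begin{equation}\label{eq:identity}
2\Delta\xi^\top P\Delta\dot\xi+2\lambda|\Delta\xi|_P^2=s_1(\Delta\zeta)-s_1(D\Delta e,\Delta e)-\frac{c_\sigma}\kappa\Delta w^\top\Delta v .
\end{equation}
With $\Lambda=\frac{c_\sigma}{2\kappa}I$, the form \eqref{eq:lmi} therefore equals
\[
\delta|\Delta\zeta|^2+2\lambda|\Delta\xi|_P^2+s_1(D\Delta e,\Delta e)+\frac{c_\sigma}\kappa|\Delta w|^2 .
\]
By \eqref{eq:feed}, it is positive definite. Hence \eqref{eq:model} is an IQC-NodeREN for $s$.

\emph{Step 4: accuracy.}
Start from $z=x_0\otimes(\beta(1)-\beta(0))$, with all other components zero. Fix an admissible input. For $t\in[k,k+1)$, let $\theta(t)$ be the point of $[\tau,1-\tau]$ nearest to $t-k$, and define the reference
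\[
\bar d(t)=d(x_k,u_k,\theta(t)),\qquad \bar\xi(t)=\bigl(\bar d(t),\bar\chi(\bar d(t))\bigr).
\]
On each sampling interval, $\bar\xi$ is Lipschitz, with $|\bar\xi|\le C\tau^{-1}$ and $|\dot{\bar\xi}|\le C\tau^{-2}$. At the state $\bar\xi(t)$ and the input $u_k$, we have $e=0$, and the output of \eqref{eq:model} is exactly $y_k$.

Let $\nu(t)$ be the vector field of \eqref{eq:model} at $(\bar\xi(t),u_k)$ minus $\dot{\bar\xi}(t)$. By \eqref{eq:attend},
\[
|\nu|_P\le|\bar f-\dot{\bar z}|+C\tau^{-5/2}\tau^3+\tau^{5/2}\bigl(\lambda|\bar\xi|+|\dot{\bar\xi}|\bigr)\le|\bar f-\dot{\bar z}|+C\sqrt\tau .
\]
The term $|\bar f-\dot{\bar z}|$ vanishes except for a time $2\tau$ in each interval, during which it is at most $C\tau^{-1/2}$. Thus $\int_k^{k+1}|\nu|_P\,dt\le C\sqrt\tau$.

At an integer time $k$, both one-sided values of $\bar z$ are within $C\sqrt\tau$ of $x_k\otimes(\beta(1)-\beta(0))$, by point~1 of Lemma~\ref{lem:curve}. The other components of $\bar\xi$ have $P$-norm at most $C\tau^{3/2}$. Hence the jumps of $\bar\xi$ and the initial error have $P$-norm at most $C\sqrt\tau$.

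Let $E(t)=|\xi(t)-\bar\xi(t)|_P$, and apply \eqref{eq:identity} to $(\xi,u_k)$ and $(\bar\xi,u_k)$. Since $\Delta w^\top\Delta v\ge0$ and $Q\preceq0$, we obtain
\begin{equation}\label{eq:track}
\tfrac d{dt}E^2\le-2\lambda E^2-\delta|y-y_k|^2+2E|\nu|_P\qquad\text{a.e. on }(k,k+1).
\end{equation}
It follows that $E(k+1)\le\exp(-\lambda)E(k)+C\sqrt\tau$, and then that $E(t)\le C\sqrt\tau$ for all $t\ge0$. Integrating \eqref{eq:track} gives $\int_k^{k+1}|y-y_k|^2dt\le C\tau$ for every $k$. Choosing $\tau=c\varepsilon^2$ proves \eqref{eq:emul} and the bounds on $N$ and $q$. \qed

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}

Let $J$ be the integer part in the statement, and assume $J\ge1$. For $j=1,\dots,J$, put $r_j=(9M)^{-4j}$, so that $r_j/(4M)\ge r_0$. For $t\in[0,\frac14]$, let $p_j(t)$ be the mean of $\xi(t+r)-\xi(t)$ over
\[
r\in I_j=\bigl[r_j,\ r_j+r_j/(4M)\bigr].
\]
By hypothesis~2, $p_j(t)$ is within $\sqrt{r_j}/2$ of $\xi(t+r_j)-\xi(t)$. By hypothesis~1, $|p_j(t)|\ge\sqrt{r_j}/2$.

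Let $i<j$, $r\in I_i$ and $r'\in I_j$. Polarization gives
\begin{align*}
2\bigl(\xi(t+r)-\xi(t)\bigr)^\top\bigl(\xi(t+r')-\xi(t)\bigr)
={}&K(t,r')+\bigl(K(t,r)-K(t,r-r')\bigr)\\
&+\bigl(K(t,r-r')-K(t+r',r-r')\bigr).
\end{align*}
We bound the three terms in turn.
\begin{itemize}
\item The first lies in $[0,2Mr_j]$.
\item The integral of the second over $r\in I_i$ is the difference of two integrals of $K(t,\cdot)$ over intervals of length $r'$. Each lies in $[0,2Mr_ir']$. The mean over $I_i$ therefore has absolute value at most $16M^2r_j$.
\item The integral over $t\in[0,\frac14]$ of the absolute value of the third is at most $r'$ times the total variation of $K(\cdot,r-r')$. Its mean in $t$ is therefore at most $16Mr_ir_j\le2Mr_j$.
\end{itemize}
Thus the mean of $|p_i(t)^\top p_j(t)|$ over $t\in[0,\frac14]$ is at most $10M^2r_j$.

Let $Z(t)$ be the Gram matrix of the unit vectors $p_j(t)/|p_j(t)|$. For $i\ne j$, the mean of $|Z_{ij}|$ is at most $40M^2(81M^2)^{-|i-j|}$. Hence there is a time $t$ at which
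\[
\sum_{i\ne j}Z_{ij}^2\le\sum_{i\ne j}|Z_{ij}|\le\frac{80M^2}{81M^2-1}\,J\le J .
\]
At this time, $N\ge\operatorname{rank}Z\ge(\operatorname{tr}Z)^2/\operatorname{tr}(Z^2)\ge J/2$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\emph{Part 1):}
Fix an input and an index $k_*$ for which \eqref{eq:release} holds. The constants below depend only on this trajectory and on $\Pi$.

We first reduce to a NodeREN that starts at rest. By contractivity, it has a globally attracting equilibrium for $u=0$. Prepend a block of zeros to the input, which leaves \eqref{eq:ren} at rest, and let the length of the block tend to infinity. By continuous dependence on the initial state, we obtain a trajectory on $[-1,\infty)$ whose state is constant on $[-1,0]$. It satisfies \eqref{eq:emul} for all $k\ge-1$, with $\zeta_{-1}=(G(x_0,0),0)$.

For $r\in(0,\frac12]$, let $K(t,r)=|\xi(t+r)-\xi(t)|_P^2$. Then $K(-1,r)=0$. By time invariance and \eqref{eq:diss},
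\begin{equation}\label{eq:shift}
\partial_tK(t,r)\le s\bigl(\zeta(t+r)-\zeta(t)\bigr).
\end{equation}
On $(-1,k_*)$, condition \eqref{eq:emul} gives
\[
\zeta(t+r)-\zeta(t)=\sum_{k=0}^{k_*}(\zeta_k-\zeta_{k-1})\mathbf 1_{[k-r,k)}(t)+e(t),\qquad \|e\|_{L_2}\le C\varepsilon .
\]
The positive variation of $K(\cdot,r)$ on $[-1,k_*]$ is therefore at most $C(r+\varepsilon^2)$. Since $K$ is nonnegative and starts from zero, its supremum and total variation obey a bound of the same form.

For $t\in[k_*-1,k_*-\frac12]$, integrate \eqref{eq:shift} from $t$ to $k_*$ and use $K(k_*,r)\ge0$. This gives
\[
K(t,r)\ge-r\,s(\zeta_{k_*}-\zeta_{k_*-1})-C(\varepsilon\sqrt r+\varepsilon^2).
\]
By \eqref{eq:release}, the right-hand side is at least $cr$ once $r\ge C\varepsilon^2$. A fixed multiple of the curve $P^{1/2}\xi(k_*-1+\cdot)$ thus satisfies Lemma~\ref{lem:dim} with $M=C$ and $r_0=C\varepsilon^2$. The claim follows.

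\emph{Part 2):}
By \eqref{eq:feed}, $\Pi$ has at least $m$ positive eigenvalues. Since $Q\preceq0$, it has at most $m$. As $\Pi$ is invertible, we can write $s(\zeta)=|X\zeta|^2-|Y\zeta|^2$, where $X$ has $m$ rows and $\zeta\mapsto(X\zeta,Y\zeta)$ is invertible.

For fixed $x$, Assumption~\ref{as:ren} gives $|X\Delta\zeta|^2\ge c_0|\Delta u|^2$. The continuous map $u\mapsto X(G(x,u),u)$ from $\R^m$ to itself is thus injective with closed range. Its range is open by invariance of domain, so the map is onto.

Suppose that \eqref{eq:release} fails along all trajectories from rest, of any amplitude. Take such a trajectory up to a time $k$. By surjectivity, we can continue it so that $X\zeta_i=X\zeta_k$ for all $i>k$. Then $s(\zeta_i-\zeta_{i-1})\ge0$ forces $Y\zeta_i=Y\zeta_{i-1}$, so $\zeta_i=\zeta_k$ for all $i>k$. In particular, the input remains $u_k$, and the state converges to the fixed point $\bar x(u_k)$ of $F(\cdot,u_k)$. Hence $y_k=G(\bar x(u_k),u_k)$, and the model has no memory.

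A model with memory therefore satisfies \eqref{eq:release} for some finite input sequence. Padded with zeros, this sequence is admissible for all sufficiently large $\rho$. \qed

\section{Proof of Theorem~\ref{th:delay}}\label{app:delay}

\emph{Part 1):}
For $\kappa\ge1$ and $i=1,2$, let $\dot\xi_i=i\kappa(u-\xi_i)$ with $\xi_i(0)=0$, and put $p_i=u-\xi_i\in[-2,2]$. Write $t=k+\theta$ with $\theta\in[0,1)$, and let $j=u_k-u_{k-1}$, where $u_{-1}=0$. Then
\[
p_i=e^{-i\kappa\theta}(j+r_i),\qquad |r_i|\le2e^{-i\kappa},\qquad i=1,2 .
\]
If $|p_1|\ge4e^{-\kappa}$, then $|j+r_2|\ge e^{-\kappa}$. In that case $|p_2|\ge e^{-3\kappa}$ and
\[
\frac{p_1^2}{p_2}=\frac{(j+r_1)^2}{j+r_2}=j+O(e^{-\kappa}).
\]
If $|p_1|\le5e^{-\kappa}$, then $|j|\le7e^{-\kappa(1-\theta)}$.

Let $\varpi:\R\to[0,1]$ be continuous, equal to $0$ for $|p_1|\le4e^{-\kappa}$ and to $1$ for $|p_1|\ge5e^{-\kappa}$. The continuous function
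\[
\varphi(p_1,p_2)=\frac{\varpi(p_1)\,p_1^2\,p_2}{\max\{p_2^2,\,e^{-6\kappa}\}}
\]
then satisfies $|\varphi-j|\le Ce^{-\kappa(1-\theta)}$ along all admissible trajectories. For large $\kappa$, the signal $u-\varphi$ is within $\varepsilon/2$ of $y_k=u_{k-1}$ in $L_2(k,k+1)$.

Networks with one hidden layer and a continuous nonpolynomial activation are uniformly dense in the continuous functions on any compact set~\cite{leshno}. Our $\sigma$ is monotone, nonconstant and bounded below, so it is not a polynomial. Replace $\varphi$ by such a network, with error at most $\varepsilon/2$ on $[-2,2]^2$. The resulting NodeREN has $A=-\operatorname{diag}(\kappa,2\kappa)$, $B_1=0$ and $D_{11}=0$. It is a C-NodeREN, with $\Lambda=I$ and $P$ a large multiple of $I$.

\emph{Part 2):}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, take $u_k=1$ for $k\ge0$, and reduce to a start from rest as in Appendix~\ref{app:lower}. Let $K(t,r)=\gamma|\xi(t+r)-\xi(t)|_P^2$. By \eqref{eq:diss}, $K(0,r)\le\gamma^2r$, and $K(\cdot,r)$ is nonincreasing for $t\ge0$. For $t\in[0,\frac12]$ and $16\varepsilon^2\le r\le\frac12$,
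\[
K(t,r)\ge\int_{1-r}^1|y(t'+r)-y(t')|^2\,dt'\ge(\sqrt r-2\varepsilon)^2\ge r/4 .
\]
Apply Lemma~\ref{lem:dim} to $2\sqrt\gamma P^{1/2}\xi$, with $M=4\gamma^2$ and $r_0=16\varepsilon^2$.

\emph{Part 3):}
Under the input $u\equiv1$, an affine system with $N$ states is an autonomous linear system with $N+1$ states. The kernel $y(t+t')$ on $[0,1]^2$ therefore has rank at most $N+1$. By \eqref{eq:emul}, its squared Hilbert--Schmidt distance from the kernel $\mathbf 1_{\{t+t'\ge1\}}$ is at most $2\varepsilon^2$. The latter kernel is the Volterra integration operator composed with a reflection, and its singular values are $2/(\pi(2i-1))$ for $i\ge1$. The best approximation of rank $N+1$ leaves the tail of these values, so
\[
2\varepsilon^2\ge\sum_{i\ge N+2}\frac4{\pi^2(2i-1)^2}\ge\frac2{\pi^2(2N+3)} .
\]
Rearranging gives the claim. \qed

\end{document}
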